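\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,booktabs,palatino}
\usepackage[round]{natbib}

\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}

\title{Simplifying Constrained Delegation:\\ A Short Proof of Liu's Characterization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Taking an option away from a careerist can make him willing to gather information. \citet{liu} shows this in a model with three states, three policies, quadratic losses, a symmetric prior and a moderate office rent, by characterizing the equilibria that use pure retention and survive divinity. We give a shorter proof of the entire characterization. The idea is to determine the retention rule before asking whether the agent is informed. After that step, equilibrium imposes a single consistency condition, and the agent's problem is to pick the smallest of three numbers. One argument covers all four nontrivial delegation sets and every positive information cost, including the knife-edge cases.
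\end{abstract}

\section{Introduction}

Officials receive discretion so that they will find out what circumstances require. An official who is judged before results arrive may prefer to pick a respectable policy and learn nothing. \citet{liu} shows that the principal can respond by shortening the menu. In Liu's model, when information is costly enough, full discretion leads every agent to adopt a moderate reform blindly. Banning the status quo or the moderate reform creates an informative equilibrium whenever the cost is below an explicit cutoff. Banning the radical reform never does.

The original proof, which is the only one we know, proceeds one menu at a time. For each menu it treats informative and uninformative equilibria separately, divides the latter into pooling and separating profiles, and works out the off-path beliefs that support or upset each candidate. One of the cutoffs then needs three further cases. Can a single argument replace this enumeration?

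\textbf{Our approach.} We keep Liu's model and solution concept, including pure retention and the divinity refinement, and we begin with the principal. Whatever the agent knows, she must retain him after a radical reform. If the status quo and the moderate reform are both permitted, she must replace after the first and retain after the second. Each menu is then left with at most two live policies, the radical reform and a cautious one. A rule that punishes the cautious policy is always credible. A rule that rewards it is credible exactly when both types pool there.

What remains is a decision problem. The agent can pay to learn the state, choose the cautious policy blindly, or choose the radical one blindly. Measured against free information, each plan carries a loss, and he takes the plan whose loss is smallest. A three-row table of these losses yields Liu's Propositions 1--4, with every cutoff and every uninformative equilibrium. No result of that paper is used as an input.

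The model and the economic conclusions belong to \citet{liu}, who builds on the pandering models of \citet{mt} and \citet{fox}. That excluding compromises can stimulate information acquisition is an insight of \citet{szalay}. Several of our ingredients also occur within Liu's individual cases. The noncongruent type neither learns nor chooses the radical reform, a policy that he uses disproportionately is bad news, and an unexpected reform is attributed to a congruent agent who knows it to be right. Valuing information by the smallest expected opportunity loss is classical \citep{rs}. Our contribution is the equilibrium test in Lemma~\ref{L:test}, which treats all menus and both information choices together and so removes the enumeration.

\section{Model}

We recall the model of \citet{liu}. The state $\omega\in\{0,1,r\}$, where $r>2$, has prior probabilities $p_0,p_1,p_r$. The same three numbers are the possible policies: the status quo, a moderate reform and a radical reform. A principal (she) fixes a delegation set $D\subseteq\{0,1,r\}$ with $|D|\ge2$.

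An agent (he) privately knows his type, which is independent of the state. He is \emph{congruent} ($c$) with probability $\pi\in(0,1)$ and \emph{noncongruent} ($n$) otherwise. He may secretly pay $k>0$ to observe $\omega$, and he then picks $x\in D$. The policy is worth $-(x-\omega)^2$ to the principal and to type $c$, and $-x^2$ to type $n$.

Seeing only $x$, the principal forms a belief $\mu_x$ that the agent is congruent. She either retains him, $\rho(x)=1$, or replaces him with a fresh draw, $\rho(x)=0$. Retention pays the agent a rent $R$. The principal gains $B>0$ if the final officeholder is congruent.

As in Liu's main analysis, \emph{equilibrium} means a perfect Bayesian equilibrium of the game following $D$ in which retention is pure and beliefs satisfy divinity. Appendix~\ref{A:concept} gives the definition. An equilibrium is \emph{informative} if type $c$ pays to observe the state. We maintain Liu's first two assumptions.

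\begin{assumption}\label{As:prior}
$p_0=p_r=p$ with $0<p<1/2$.
\end{assumption}

\begin{assumption}\label{As:rent}
$1<R<(r-1)^2$.
\end{assumption}

The first makes the mean state $m:=1+p(r-2)$ exceed $1$. The second says that office is worth a policy error of size $1$ but not one of size $r-1$. Liu also assumes $k>k^0:=p(r-1)^2$. We allow any $k>0$.

\section{Analysis}

Three lemmas serve all four delegation sets. Their proofs, and those of the results drawn from them, are collected in Appendix~\ref{A:proofs}. The first lemma disposes of the noncongruent type.

\begin{lemma}\label{L:n}
Against any pure retention rule, type $n$ stays uninformed and has a unique optimal policy, which is not $r$. If $0,1\in D$, this policy is $1$ when $\rho(1)>\rho(0)$ and $0$ otherwise.
\end{lemma}

Call $a:=\max(D\setminus\{r\})$ the \emph{cautious policy}. Thus $a=0$ if $D=\{0,r\}$, and $a=1$ for the other three sets.

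\begin{lemma}\label{L:test}
A pure rule $\rho$ and a best response of the agent to $\rho$ form an equilibrium, for suitable beliefs, if and only if
\begin{enumerate}
\item[(i)] $\rho(r)=1$ whenever $r\in D$;
\item[(ii)] $\rho(0)=0$ and $\rho(1)=1$ whenever $0,1\in D$;
\item[(iii)] $\rho(a)=0$, or type $c$ chooses $a$ with probability one.
\end{enumerate}
Under (i) and (ii), type $n$ chooses $a$, and type $c$ chooses only from $\{a,r\}$.
\end{lemma}

The reason is that any policy above the noncongruent type's choice reveals congruence and must be rewarded. If he chose $0$ while $1$ was available, then $1$ would be rewarded, and he would stay at $0$ only if $0$ were rewarded too. But the congruent type would then move away from $0$ at least sometimes, and the principal would not want to reward it.

Now let $r\in D$ and let $\rho$ satisfy (i) and (ii). The career premium on the radical reform is $b:=R(1-\rho(a))$, which is $0$ or $R$. In state $\omega$, type $c$ gains
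\[
g(\omega):=b+(a-\omega)^2-(r-\omega)^2
\]
by choosing $r$ in place of $a$. Writing $y^+=\max\{y,0\}$, put
\[
G:=\E[g(\omega)^+],\qquad H:=\E[(-g(\omega))^+].
\]

\begin{lemma}\label{L:three}
Type $c$ acquires information if and only if $k\le\min\{G,H\}$. When informed, he chooses $r$ if $g(\omega)>0$ and $a$ if $g(\omega)<0$. When uninformed, he chooses $r$ if $G>H$ and $a$ if $G<H$. At either tie, every lottery over $a$ and $r$ is optimal.
\end{lemma}

Table~\ref{T:g} lists $g$ in every situation that can arise. In each row, $G$ is the average of the positive entries under the weights $(p,1-2p,p)$, and $H$ is the corresponding average of the absolute values of the negative entries.

\begin{table}[ht]
\centering
\caption{The gain from the radical reform}\label{T:g}
\medskip
\begin{tabular}{lccc}
\toprule
 & $g(0)$ & $g(1)$ & $g(r)$\\
\midrule
$\rho(a)=1$ & $a^2-r^2$ & $(a-1)^2-(r-1)^2$ & $(r-a)^2$\\
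$\rho(a)=0,\ a=1$ & $R-(r^2-1)$ & $R-(r-1)^2$ & $R+(r-1)^2$\\
$\rho(a)=0,\ a=0$ & $R-r^2$ & $R-r(r-2)$ & $R+r^2$\\
\bottomrule
\end{tabular}
\end{table}

Propositions~\ref{P:full}--\ref{P:rad} below contain Liu's propositions with the same numbers. They share one proof.

\subsection{Baseline: full delegation}

With all three policies permitted, conditions (i) and (ii) leave a single rule. It rewards the cautious policy, so only pooling can sustain it.

\begin{proposition}\label{P:full}
Let $D=\{0,1,r\}$. If $k>k^0$, there is exactly one equilibrium. Both types stay uninformed and choose $1$, and the principal replaces only after $0$. If $k\le k^0$, there is no equilibrium with pure retention.
\end{proposition}

\subsection{Constrained delegation}

\subsubsection{Eliminating the status quo}

Once $0$ is gone, condition (ii) no longer applies and the principal can punish the moderate reform. The second row of Table~\ref{T:g} gives
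\[
G^S=p\bigl(R+(r-1)^2\bigr),\qquad
H^S=p(r^2-1-R)+(1-2p)\bigl((r-1)^2-R\bigr).
\]
Let $k^S:=\min\{G^S,H^S\}$ and $\underline R:=p(r^2-1)+(1-3p)(r-1)^2$.

\begin{proposition}\label{P:sq}
Let $D=\{1,r\}$. In every equilibrium, type $n$ stays uninformed and chooses $1$, and $\rho(r)=1$. The equilibria are exactly the following.
\begin{enumerate}
\item[(a)] For $k>k^0$: $\rho(1)=1$, and type $c$ stays uninformed and chooses $1$.
\item[(b)] For $k\le k^S$: $\rho(1)=0$, and type $c$ acquires information. He chooses $r$ in state $r$ and $1$ in the other states.
\item[(c)] For $k>k^S$: $\rho(1)=0$, and type $c$ stays uninformed. He chooses $r$ if $R>\underline R$, $1$ if $R<\underline R$, and any lottery if $R=\underline R$.
\end{enumerate}
In particular, (a) and (b) coexist precisely when $k^0<k\le k^S$.
\end{proposition}

\subsubsection{Eliminating the moderate option}

The same reasoning applies with $0$ as the cautious policy. The third row of Table~\ref{T:g} gives
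\begin{align*}
G^M&=p(r^2+R)+(1-2p)\bigl(R-r(r-2)\bigr)^+,\\
H^M&=p(r^2-R)+(1-2p)\bigl(r(r-2)-R\bigr)^+.
\end{align*}
Let $k^M:=\min\{G^M,H^M\}>0$. This one expression contains the three cases of Liu's cutoff.

\begin{proposition}\label{P:mod}
Let $D=\{0,r\}$. In every equilibrium, type $n$ stays uninformed and chooses $0$, and $\rho(r)=1$. The equilibria are exactly the following.
\begin{enumerate}
\item[(a)] For $k>pr^2$: $\rho(0)=1$, and type $c$ stays uninformed and chooses $0$.
\item[(b)] For $k\le k^M$: $\rho(0)=0$, and type $c$ acquires information. He matches states $0$ and $r$. In state $1$ he chooses $r$ if $R>r(r-2)$, $0$ if $R<r(r-2)$, and any lottery at equality.\footnote{Liu's statement resolves this tie in favor of $r$.}
\item[(c)] For $k>k^M$: $\rho(0)=0$, and type $c$ stays uninformed. He chooses $r$ if $R>(1-2p)r(r-2)$, $0$ if $R<(1-2p)r(r-2)$, and any lottery at equality.
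\end{enumerate}
Moreover, (a) and (b) coexist for a nonempty interval of costs if and only if $R<(1-2p)r(r-2)/(1-p)$.
\end{proposition}

\subsubsection{Eliminating the radical option}

Without $r$, only one live policy remains, and there is nothing worth learning.

\begin{proposition}\label{P:rad}
Let $D=\{0,1\}$. For every $k>0$ there is exactly one equilibrium. Both types stay uninformed and choose $1$, and the principal replaces only after $0$.
\end{proposition}

\subsection{Choosing among delegation strategies}

Information is therefore acquired only under a menu $\{a,r\}$, and only when the cautious policy is punished. The first corollary compares the cutoffs. It sharpens Liu's Lemma~3 to an exact condition and recovers Liu's Lemma~4.

\begin{corollary}\label{C:cut}
We have $k^S>k^0$ if and only if
\[
(1-p)R<2p(r-1)+(1-2p)(r-1)^2 .
\]
For every $p$ and $r$, this holds whenever $1<R\le r-1$. If $R\ge r(r-2)$, then $k^S>k^M$ if and only if both $2R>2r-1$ and $p<(1-2p)\bigl((r-1)^2-R\bigr)$.
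\end{corollary}

The second is Liu's main welfare conclusion, with the gain written out.

\begin{corollary}\label{C:welfare}
Let $k^0<k\le k^S$. Moving from $\{0,1,r\}$ to $\{1,r\}$ leaves the principal's payoff unchanged in the pooling equilibrium and raises it by $\pi p\bigl[(r-1)^2+(1-\pi)B\bigr]$ in the informative equilibrium.
\end{corollary}

\section{Conclusion}

The signaling in Liu's model can be settled without knowing whether the agent is informed. The menu determines whether the cautious policy can be punished, and the rest is a two-action decision problem. This is why one argument handles every delegation set. Appendix~\ref{A:robust} carries it over to asymmetric priors with mean above $1/2$. We have not treated Liu's extensions to mixed retention, larger action spaces or other noncongruent preferences.

\begin{thebibliography}{9}
\bibitem[Banks and Sobel(1987)]{bs} Banks, Jeffrey S. and Joel Sobel (1987). ``Equilibrium Selection in Signaling Games.'' \emph{Econometrica} 55(3), 647--661.
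\bibitem[Cho and Kreps(1987)]{ck} Cho, In-Koo and David M. Kreps (1987). ``Signaling Games and Stable Equilibria.'' \emph{Quarterly Journal of Economics} 102(2), 179--221.
\bibitem[Fox(2007)]{fox} Fox, Justin (2007). ``Government Transparency and Policymaking.'' \emph{Public Choice} 131(1--2), 23--44.
\bibitem[Liu(2021)]{liu} Liu, Liqun (2021). ``Constraining to Motivate.'' arXiv:2111.00522. Result numbers refer to the revised version bearing this title.
\bibitem[Maskin and Tirole(2004)]{mt} Maskin, Eric and Jean Tirole (2004). ``The Politician and the Judge: Accountability in Government.'' \emph{American Economic Review} 94(4), 1034--1054.
\bibitem[Raiffa and Schlaifer(1961)]{rs} Raiffa, Howard and Robert Schlaifer (1961). \emph{Applied Statistical Decision Theory}. Boston: Graduate School of Business Administration, Harvard University.
\bibitem[Szalay(2005)]{szalay} Szalay, Dezs\"o (2005). ``The Economics of Clear Advice and Extreme Options.'' \emph{Review of Economic Studies} 72(4), 1173--1198.
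\end{thebibliography}

\appendix

\section{Solution concept and refinement}\label{A:concept}

When he picks a policy, the agent has one of the interim types $n$, $(c,\emptyset)$ or $(c,\omega)$. The last two denote an uninformed congruent agent and one who has observed $\omega$. Let $v_s(x)$ be the expected policy payoff of interim type $s$. His ideal point $\theta_s$ is $0$, $m$ or $\omega$, respectively, and
\begin{equation}\label{E:ideal}
v_s(1)-v_s(0)=2\theta_s-1 .
\end{equation}

The agent \emph{best responds} to $\rho$ if each interim type uses only maximizers of $v_s(x)+R\rho(x)$, possibly at random, and if he acquires information exactly when its expected value is at least $k$. In equilibrium the agent best responds, and the principal retains if $\mu_x>\pi$ and replaces if $\mu_x<\pi$. She may do either if $\mu_x=\pi$. Bayes' rule determines $\mu_x$ on path. We identify equilibria that have the same retention rule and the same behavior on path.

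Off path we apply divinity \citep{bs} in the form that Liu uses, which is close to the D1 criterion of \citet{ck}. Let $U_s$ be the equilibrium payoff of interim type $s$, ignoring the sunk cost $k$. To be willing to deviate to $x$, he needs an expected rent of
\[
\delta_s(x):=U_s-v_s(x),
\]
that is, a retention probability of $\delta_s(x)/R$. The belief at $x$ is concentrated on the types with the smallest $\delta_s(x)$. Tied types are weighted by their prior masses: $1-\pi$ for $n$, $\pi$ for $(c,\emptyset)$ and $\pi p_\omega$ for $(c,\omega)$.

If type $c$ stays uninformed, the types $(c,\omega)$ are hypothetical. Liu evaluates their $U_s$ at the policy of the uninformed type. One could instead evaluate it at their own best response. The proofs below are valid under both conventions.

\section{Technical results and omitted proofs}\label{A:proofs}

\begin{proof}[Proof of Lemma~\ref{L:n}]
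The payoff $-x^2+R\rho(x)$ does not involve the state, so information is worthless. Policy $r$ yields at most $R-r^2<-1$, while $D$ contains $0$ or $1$, each of which yields at least $-1$. The advantage of $1$ over $0$ is $R(\rho(1)-\rho(0))-1$. Since $R>1$, this is positive if $\rho(1)>\rho(0)$ and negative otherwise.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{L:test}]
Let $z$ be the policy of type $n$, and let $\alpha$ be the probability that type $c$ chooses $z$. Form beliefs by Bayes' rule and divinity. Then $\mu_z=\pi\alpha/(\pi\alpha+1-\pi)$, which is at most $\pi$ and equals $\pi$ only if $\alpha=1$. Hence
\begin{equation}\label{E:z}
\rho(z)\text{ is optimal for the principal}\iff \rho(z)=0\ \text{ or }\ \alpha=1 .
\end{equation}

\textbf{Step 1: $\mu_x=1$ for every $x\in D$ with $x>z$.} On path this is Bayes' rule. Off path it suffices to show that $\delta_{(c,x)}(x)<\delta_n(x)$. For $x=r$, since $U_n\ge-1$,
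\[
\delta_{(c,r)}(r)\le R<r^2-1\le\delta_n(r).
\]
For $x=1$ we have $z=0$, so $\rho(1)\le\rho(0)$ by Lemma~\ref{L:n}. Type $(c,1)$ then earns at most $R\rho(0)$ from either $0$ or $1$, and at most $R-(r-1)^2<0$ from $r$. Therefore
\[
\delta_{(c,1)}(1)\le R\rho(0)<R\rho(0)+1=\delta_n(1).
\]

\textbf{Step 2: necessity.} Step 1 gives (i). Suppose that $0,1\in D$ and (ii) fails. Then $\rho(1)\le\rho(0)$, so $z=0$. Step 1 forces $\rho(1)=1$, and hence $\rho(0)=1$. By \eqref{E:ideal}, both $(c,\emptyset)$ and $(c,1)$ now strictly prefer $1$ to $0$. One of them occurs with positive probability, so $\alpha<1$, contradicting \eqref{E:z}. Thus (ii) holds. Lemma~\ref{L:n} now gives $z=a$, and \eqref{E:z} gives (iii).

\textbf{Step 3: sufficiency.} Assume (i)--(iii). Again $z=a$. The principal's decision is optimal at $a$ by \eqref{E:z}, and at $r$ by Step 1. The only other possible policy is $0$, when $0,1\in D$. In that case (ii) and (iii) imply that both types pool at $1$, so $0$ is off path. By \eqref{E:ideal},
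\[
\delta_s(0)\ge R+2\theta_s-1\ge R-1=\delta_n(0)\quad\text{for all }s.
\]
So $n$ is a minimizer, and only $(c,0)$ can tie with him. Hence $\mu_0\le\pi p_0/(\pi p_0+1-\pi)<\pi$, and replacement is optimal.

For the last assertion, note that under (ii) every interim type prefers $1$ to $0$ by the margin $R+2\theta_s-1>0$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{L:three}]
By Lemma~\ref{L:test}, only $a$ and $r$ matter, and an informed agent follows the sign of $g$. Compared with doing so for free, he loses $k$ by acquiring information, $G$ by always choosing $a$, and $H$ by always choosing $r$. He selects the smallest loss.
\end{proof}

\begin{proof}[Proof of Propositions~\ref{P:full}--\ref{P:rad}]
By Lemma~\ref{L:test}, an equilibrium rule is determined by $\rho(a)$. The value $1$ satisfies (i) and (ii) for every $D$. The value $0$ does so only for $D=\{a,r\}$.

\textbf{1. The rule with $\rho(a)=1$.} By (iii), this gives an equilibrium exactly when type $c$ chooses $a$ with probability one. If $D=\{0,1\}$, he does so whatever he knows, and so he does not pay for information. If $r\in D$, the first row of Table~\ref{T:g} has signs $(-,-,+)$, whence
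\[
G=p(r-a)^2\le p(r^2-a^2)<H .
\]
By Lemma~\ref{L:three}, he stays uninformed and chooses $a$ if $k>G$. If $k\le G$, he acquires information and chooses $r$ in state $r$. So this rule gives an equilibrium if and only if $k>p(r-a)^2$. This proves Propositions~\ref{P:full} and~\ref{P:rad}, and part (a) of Propositions~\ref{P:sq} and~\ref{P:mod}.

\textbf{2. The rule with $\rho(a)=0$.} Condition (iii) is automatic, so every best response in Lemma~\ref{L:three} gives an equilibrium. The second row of Table~\ref{T:g} has signs $(-,-,+)$. The third has $g(0)<0<g(r)$ and $g(1)=R-r(r-2)$. Since $G-H=\E[g]$,
\[
G^S-H^S=R-\underline R,\qquad G^M-H^M=R-(1-2p)r(r-2).
\]
Lemma~\ref{L:three} now reads as parts (b) and (c) of both propositions.

Finally, coexistence in Proposition~\ref{P:mod} requires exactly that $k^M>pr^2$. As $G^M>pr^2$, this means $H^M>pr^2$, or $(1-2p)\bigl(r(r-2)-R\bigr)>pR$. This is the stated bound on $R$.
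\end{proof}

\begin{proof}[Proof of Corollary~\ref{C:cut}]
We always have $G^S>k^0$, while
\[
H^S-k^0=2p(r-1)+(1-2p)(r-1)^2-(1-p)R .
\]
The first two terms sum to more than $r-1$, so this is positive when $R\le r-1$. If $R\ge r(r-2)$, then $k^M=p(r^2-R)$. Hence $G^S-k^M=p(2R-2r+1)$ and $H^S-k^M=(1-2p)\bigl((r-1)^2-R\bigr)-p$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{C:welfare}]
Pooling at $1$ gives the same outcome under both menus, with selection payoff $\pi B$. The informative equilibrium changes the policy only when the agent is congruent and $\omega=r$, which has probability $\pi p$. In that event the principal avoids a loss of $(r-1)^2$ and keeps an agent worth $B$. Otherwise she draws a replacement worth $\pi B$.
\end{proof}

\section{Robustness: asymmetric priors}\label{A:robust}

Replace Assumption~\ref{As:prior} by any full-support prior with mean $m>1/2$. The proofs of Lemmas~\ref{L:n}--\ref{L:three} use no other property of the prior, and the entries of Table~\ref{T:g} do not depend on it. With $\rho(a)=1$ and $r\in D$, we now have $G=p_r(r-a)^2$ and $G-H=(r-a)(2m-a-r)$. The equilibria are therefore exactly the following.
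\begin{enumerate}
\item Uninformed pooling at $a$ with retention. It exists if and only if either $r\notin D$, or $m\le(a+r)/2$ and $k>p_r(r-a)^2$.
\item For $D=\{a,r\}$, replacement at $a$ together with any best response in Lemma~\ref{L:three} for $b=R$.
\end{enumerate}

Liu's two remaining welfare comparisons follow by the same accounting as in that paper. In the informative equilibria under $\{1,r\}$ and $\{0,r\}$, the principal obtains, respectively,
\begin{align*}
W^S&=\pi B+\pi(1-\pi)p_rB-p_0-(1-\pi)p_r(r-1)^2,\\
W^M&=\pi B+\pi(1-\pi)p_rB-p_1-(1-\pi)p_rr^2+\lambda\pi p_1\bigl[(1-\pi)B-r(r-2)\bigr].
\end{align*}
Here $\lambda$ is the probability that type $(c,1)$ chooses $r$ under $\{0,r\}$. It equals $1$ if $R>r(r-2)$ and $0$ if $R<r(r-2)$. An unaccountable agent with full discretion, whose congruent type acquires information, yields $W^U=\pi B-(1-\pi)(p_1+p_rr^2)$. Subtracting,
\begin{align*}
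W^S\ge W^M&\iff p_0\le p_1+(1-\pi)p_r(2r-1)+\lambda\pi p_1\bigl[r(r-2)-(1-\pi)B\bigr],\\
W^S\ge W^U&\iff p_0\le(1-\pi)\bigl(p_1+p_r(2r-1)\bigr)+\pi(1-\pi)p_rB .
\end{align*}
These are the thresholds in Liu's Corollary~2 and Proposition~5.

\end{document}
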